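# What's in a Tail? A Short Proof for the Least Common Subsumer with Total Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Küsters and Borgida studied the least common subsumer (lcs) of two conjunctions of same-as equalities when attributes are total functions. They showed that the lcs need not exist, characterized its existence by a possibly infinite product graph, and proved that existence is decidable in polynomial time. They also showed that an existing lcs can be exponentially large and can be computed in exponential time. We give a short, self-contained proof of all these results. It rests on one observation: if both concepts equate two attribute chains, then a certain finite graph leaves the same suffix of both chains unread. This yields an explicit formula for the lcs, and the formula is within a polynomial factor of the smallest possible size.

## 1. Introduction

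Description Logics describe classes of objects by the relationships in which the objects take part. Functional relationships are called *attributes*, and a *same-as equality* says that two chains of attributes lead to the same object. For example, employer ↓ boss ∘ employer describes the people who have the same employer as their boss. This paper concerns the language $\mathcal S$ of conjunctions of such equalities.

### 1.1 Least Common Subsumer

The *least common subsumer* (lcs) of two concept descriptions is the most specific description that subsumes both. Cohen, Borgida, and Hirsh (1992) introduced it as a tool for learning from examples, and noted that in $\mathcal S$ it corresponds to intersecting right congruences. Cohen and Hirsh (1994) and Frazier and Pitt (1996) treated larger languages. These algorithms form a product of finite graphs.

### 1.2 Total vs. Partial Attributes

Küsters and Borgida (2001), cited below as KB, showed that the finite product gives the lcs when attributes are partial functions, but not in general when they are total. Their main result is the following, with their numbering in parentheses.

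**Main Theorem** *Let attributes be total, and let $C$ and $D$ range over $\mathcal S$-concept descriptions.*

1. *The lcs of $C$ and $D$ exists in $\mathcal S$ iff the product of their completed graphs has finitely many same-as nodes (Theorem 6).*
2. *Its existence is decidable in polynomial time (Corollary 8).*
3. *If it exists, it can be computed in exponential time, using only attributes that occur in $C$ or $D$ (Corollaries 6 and 9).*
4. *With four attribute names, it may fail to exist, and it may exist but have exponential size (Theorems 5 and 7).*

In related work, Vágvölgyi (2003) proved that one can decide whether the intersection of two finitely generated congruences on ground terms is finitely generated. Gulwani, Tiwari, and Necula (2004) gave algorithms for computing such intersections in special cases. The proof of KB is the only earlier proof of the full Main Theorem that we know of.

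### 1.3 New Results

Our contribution is a simpler proof. KB classify the same-as nodes by the types of their coordinates and describe them by a configuration of nodes and paths (their Lemma 7). They work through this configuration three more times: in a pigeonhole argument for the characterization, in the decision procedure, and in verifying an algorithm that grafts trees onto the finite product. The size bound has its own argument, and the completeness of the subsumption test is imported.

Two observations replace this analysis.

- The suffix of a word that the finite product leaves unread is the longer of the suffixes that its factors leave unread. It is therefore the same for equivalent words (Lemma 3). This lets us write down the lcs without classifying any nodes.
- If an lcs exists, its completed graph is isomorphic to the product of the completed graphs. Counting same-as nodes then gives both the necessity of the criterion and the lower bound on size.

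Two small improvements follow. The lcs can be computed in time polynomial in the sizes of the input and of a smallest lcs. Also, a variant of KB's example gives a lower bound of $2^{\Omega(n)}$ for inputs of size $n$, where theirs gives $2^{\Omega(\sqrt n)}$.

Several ingredients are not new. Lemma 1 is essentially due to Borgida and Patel-Schneider (1994), and is the unary case of congruence closure (Nelson & Oppen, 1980). Completions, same-as nodes, and the examples $D_0$ and $D_m$ come from KB. Our languages $L(k,l)$ regroup those in their Corollary 7 and Algorithm 3. Folding graphs, identifying them by the words they equate, and reading generators off their edges are familiar from free groups (Stallings, 1983). Common suffixes are also central to the study of right congruences by Gould, Hartmann, and Ruškuc (2014). The automaton on pairs of nodes is a standard tool for synchronizing words (Eppstein, 1990). Everything we use is proved below.

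Section 2 gives the definitions, Section 3 characterizes subsumption, and Section 4 proves the Main Theorem.

## 2. Formal Preliminaries

Let $\mathcal A$ be the set of attribute names. A *word* is an element of $\mathcal A^*$, and $\varepsilon$ is the empty word.

**Definition 1** *An $\mathcal S$-concept description $C$ is a finite conjunction of equalities $u\downarrow v$, where $u$ and $v$ are words. The empty conjunction stands for $\varepsilon\downarrow\varepsilon$. The size $\|C\|$ is the sum of $|u|+|v|+1$ over all conjuncts.*

*An interpretation $\mathcal I$ consists of a nonempty domain and, for each attribute $a$, a total function $a^{\mathcal I}$ from the domain to itself. Words act from left to right. An element is an instance of $C$ if, for each conjunct $u\downarrow v$, the words $u$ and $v$ map it to the same element. We write $C\sqsubseteq D$ if, in every interpretation, all instances of $C$ are instances of $D$.*

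**Definition 2** *An $\mathcal S$-concept description $E$ is an lcs of $C$ and $D$ if $C,D\sqsubseteq E$, and $E\sqsubseteq F$ for every $\mathcal S$-concept description $F$ with $C,D\sqsubseteq F$.*

Write $u\sim_C v$ for $C\sqsubseteq u\downarrow v$. Since attributes are total, $\sim_C$ is a *right congruence*: it is an equivalence relation, and $u\sim_C v$ implies $ux\sim_C vx$ for every word $x$.

## 3. Characterizing Subsumption in $\mathcal S$

### 3.1 Graphs, Tails, and Completions

A *graph* has a set of nodes, a set of edges $(p,a,q)$ with $a\in\mathcal A$, and a root from which every node is reachable. It is *deterministic* if each node has at most one outgoing $a$-edge for each $a$, and *complete* if each node has at least one. In a deterministic and complete graph, $p\cdot x$ denotes the end of the path from $p$ labeled $x$. A word *leads to* the end of the path that it labels from the root. A *same-as node* is a node with two distinct direct predecessors.

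**Definition 3** *Let $H$ be a deterministic graph and $u$ a word. Write $u=u'x$, where $u'$ is the longest prefix of $u$ that labels a path from the root of $H$. Then $x$ is the* tail *of $u$ in $H$.*

The *completion* $H^\infty$ supplies the missing edges of $H$ by attaching trees. Its nodes are the pairs $\langle p,x\rangle$, where $p$ is a node of $H$ and $x$ is either empty or begins with a letter that labels no edge leaving $p$. We identify $\langle p,\varepsilon\rangle$ with $p$. The edges are those of $H$, together with an $a$-edge from $\langle p,x\rangle$ to $\langle p,xa\rangle$ whenever the latter is a node.

The graph $H^\infty$ is deterministic and complete. Each new node has exactly one incoming edge, and each new edge ends in a new node. A word with tail $x$ leads to a node of the form $\langle p,x\rangle$. Hence:

**(A)** Every same-as node of $H^\infty$ lies in $H$, and every path that ends in $H$ lies entirely in $H$.

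**(B)** Words that lead to the same node of $H^\infty$ have the same tail in $H$.

### 3.2 Canonical Graphs

The *canonical graph* $G_C$ is built as follows. Start with a root. For each conjunct $u\downarrow v$ of $C$, attach two new paths labeled $u$ and $v$ to the root and identify their ends. Then, as long as some node has equally labeled edges to two different nodes, identify those two nodes.

Each step removes a node, so the construction takes polynomial time. The result is deterministic and has at most $\|C\|$ nodes.

**Lemma 1** *We have $u\sim_C v$ iff $u$ and $v$ lead to the same node of $G_C^\infty$.*

**Proof.** The graph $G_C^\infty$ is an interpretation in which the root is an instance of $C$. This proves the only-if direction.

Conversely, let $d$ be an instance of $C$ in $\mathcal I$. Then the initial graph of the construction has a map into $\mathcal I$ that sends the root to $d$ and each $a$-edge to a pair in $a^{\mathcal I}$. Since attributes are functions, any two nodes that get identified have the same image, so the map passes to $G_C$. Since attributes are total, it extends along the trees to $G_C^\infty$. Thus words that lead to the same node map $d$ to the same element. □

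## 4. The LCS for Total Attributes

Fix $C$ and $D$, and let $n=\|C\|+\|D\|$. Write $u\sim v$ if both $u\sim_C v$ and $u\sim_D v$.

**Lemma 2** *A description $E$ is an lcs of $C$ and $D$ iff $\sim_E$ equals $\sim$.*

**Proof.** The common subsumers of $C$ and $D$ are the conjunctions of equalities $u\downarrow v$ with $u\sim v$. So $E$ is a common subsumer iff ${\sim_E}\subseteq{\sim}$, and $E$ is subsumed by all common subsumers iff ${\sim}\subseteq{\sim_E}$. □

### 4.1 Tails in the Product

The *product* of two graphs has an $a$-edge from $(p,q)$ to $(p',q')$ if the first has an $a$-edge from $p$ to $p'$ and the second has one from $q$ to $q'$. Its root is the pair of roots, and only reachable nodes are kept. Put

$$G:=G_C\times G_D,\qquad \Gamma:=G_C^\infty\times G_D^\infty .$$

The graph $\Gamma$, which KB call $G^\times_\infty$, is deterministic and complete. It contains $G$, which has at most $n^2$ nodes. By Lemma 1, $u\sim v$ iff $u$ and $v$ lead to the same node of $\Gamma$.

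**Lemma 3** *If $u\sim v$, then $u$ and $v$ have the same tail in $G$.*

**Proof.** By Lemma 1 and (B), $u$ and $v$ have the same tail in $G_C$ and the same tail in $G_D$. A word labels a path from the root of $G$ iff it does so in both factors. So the tail of any word in $G$ is the longer of its tails in $G_C$ and $G_D$. □

### 4.2 Characterizing the Existence of the LCS

For each node $k$ of $G$, fix a shortest word $w_k$ that leads to $k$ in $G$.

**Definition 4** *For distinct nodes $k,l$ of $G$, let $L(k,l)$ be the set of nonempty words $x$ such that*

*(i) $k\cdot x=l\cdot x$ in $\Gamma$, and no proper prefix of $x$ has this property; and*

*(ii) the first letter of $x$ labels no edge of $G$ leaving $k$.*

**Theorem 1** *The following are equivalent.*

*(a) The lcs of $C$ and $D$ exists.*

*(b) $\Gamma$ has finitely many same-as nodes.*

*(c) Every language $L(k,l)$ is finite.*

*If these conditions hold, then*

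$$E\;:=\mathop{\sqcap}\limits_{(k,a,l)\text{ edge of }G}\big(w_ka\downarrow w_l\big)\;\;\sqcap\mathop{\sqcap}\limits_{k\neq l,\;x\in L(k,l)}\big(w_kx\downarrow w_lx\big)\tag{1}$$

*is an lcs, and every lcs $F$ satisfies $\|F\|\ge|L(k,l)|$ for all $k\ne l$.*

**Proof.** Let $s$ be the number of same-as nodes of $\Gamma$.

(a) ⇒ (b). Let $F$ be an lcs. By Lemmas 1 and 2, two words lead to the same node of $G_F^\infty$ iff they lead to the same node of $\Gamma$. Matching the nodes to which a word leads is therefore a bijection between these graphs. It is an isomorphism, because in both graphs the $a$-successor of the node of $u$ is the node of $ua$. By (A), all same-as nodes of $G_F^\infty$ lie in $G_F$. Hence $s\le\|F\|$.

(b) ⇒ (c). Let $x=x'a\in L(k,l)$. By (i), $k\cdot x$ has the distinct direct predecessors $k\cdot x'$ and $l\cdot x'$, so it is a same-as node. The word $w_kx$ leads to this node, and by (ii) its tail in $G$ is $x$. By Lemma 3, different words $x\in L(k,l)$ thus give different nodes. Hence $|L(k,l)|\le s$. Together with the previous paragraph, this also proves the size bound.

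(c) ⇒ (a). The conjunction (1) is finite. The two sides of each conjunct lead to the same node of $\Gamma$, so $C,D\sqsubseteq E$, and thus ${\sim_E}\subseteq{\sim}$. By Lemma 2, it remains to prove the reverse inclusion.

First, if $u$ leads to $k$ in $G$, then $u\sim_E w_k$. This holds for $u=\varepsilon$, and an edge $(k,a,l)$ gives the induction step $ua\sim_E w_ka\sim_E w_l$.

Now let $u\sim v$. By Lemma 3, $u$ and $v$ have a common tail $x$ in $G$. Write $u=u'x$ and $v=v'x$, where $u'$ and $v'$ lead in $G$ to nodes $k$ and $l$. Then

$$u\sim_E w_kx,\qquad v\sim_E w_lx,\qquad k\cdot x=l\cdot x .$$

If $k=l$, we are done. Otherwise, let $y$ be the shortest prefix of $x$ with $k\cdot y=l\cdot y$. It is nonempty and satisfies (i). It satisfies (ii) because it begins with the first letter of the tail of $u$. So $w_ky\downarrow w_ly$ is a conjunct of $E$. Appending the rest of $x$ gives $w_kx\sim_E w_lx$, and hence $u\sim_E v$. □

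### 4.3 Deciding the Existence of the LCS

Automata below may have undefined transitions.

**Lemma 4** *One can construct in polynomial time a deterministic automaton for $L(k,l)$ that has at most $n^4+1$ states and uses only attributes occurring in $C$ or $D$.*

**Proof.** Define an automaton $M_C$ whose states are the ordered pairs of distinct nodes of $G_C$, together with one accepting state that stands for all pairs $(p,p)$. A pair of distinct nodes moves under $a$ to the pair of their $a$-successors, provided both exist in $G_C$. The accepting state loops on every letter.

Started in $(p,p')$, this automaton accepts $x$ iff $p\cdot x=p'\cdot x$ in $G_C^\infty$. Indeed, when two walks from distinct nodes read the same word and first coincide, they are at a same-as node. By (A), both have stayed in $G_C$ up to that point. Define $M_D$ in the same way.

For $k=(p,q)$ and $l=(p',q')$, run $M_C$ from $(p,p')$ and $M_D$ from $(q,q')$ in parallel. This automaton has at most $n^4$ states and accepts $x$ iff $k\cdot x=l\cdot x$. To enforce (i), delete the loops at its one accepting state. To enforce (ii), start from a new copy of the initial state that keeps only the transitions permitted by (ii). Every remaining transition follows edges of $G_C$ or of $G_D$, so its letter occurs in $C$ or $D$. □

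**Corollary 1** *The existence of the lcs of $C$ and $D$ is decidable in time polynomial in $n$.*

**Proof.** For each of the at most $n^4$ pairs $k\neq l$, build the automaton of Lemma 4 and delete the states that lie on no path from the initial state to the accepting state. Then $L(k,l)$ is finite iff the remaining automaton is acyclic. Apply Theorem 1. □

The criterion is easy to apply by hand when $C=a\downarrow b$ and the letters $a,b$ lead to distinct nodes $p,p'$ of $G_D$. In that case $G$ consists of the root and two nodes $k,l$ without outgoing edges. Since $\sim_C$ relates only words of equal length, the languages that involve the root are empty. By the proof of Lemma 4, both $L(k,l)$ and $L(l,k)$ equal

$$L_D:=\{x\mid \text{the walks labeled $x$ from $p$ and $p'$ exist in $G_D$ and first coincide after the last letter}\}.$$

So the lcs exists iff $L_D$ is finite, and then its size is at least $|L_D|$.

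**Corollary 2** *The descriptions $a\downarrow b$ and $D_0:=(a\downarrow ac)\sqcap(b\downarrow bc)\sqcap(ad\downarrow bd)$ have no lcs.*

**Proof.** In $G_{D_0}$, the only edges leaving $p$ and $p'$ are a $c$-loop at each and $d$-edges to a common node. Thus $L_{D_0}=c^*d$, which is infinite. □

### 4.4 Computing the LCS

**Theorem 2** *Over four attribute names, there are pairs of descriptions of arbitrarily large total size $n$ whose lcs exists and necessarily has size $2^{\Omega(n)}$.*

**Proof.** Let $C=a\downarrow b$ and $m\ge2$. We begin with the example of KB,

$$D_m:=\mathop{\sqcap}\limits_{i=1}^{m}(ac^i\downarrow ad^i)\;\sqcap\;\mathop{\sqcap}\limits_{i=1}^{m}(bc^i\downarrow bd^i)\;\sqcap\;(ac^ma\downarrow bc^ma).$$

Its graph has two chains of length $m$, starting at $p$ and $p'$, in which consecutive nodes are joined by a $c$-edge and a $d$-edge. The two ends have $a$-edges to a common node. So $L_{D_m}=\{c,d\}^ma$, and the lcs exists and has size at least $2^m$. This is KB's bound.

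Since $\|D_m\|=\Theta(m^2)$, we strengthen the example by closing the chains into cycles of coprime lengths:

$$D'_m:=\mathop{\sqcap}\limits_{i=1}^{m-1}(ac^i\downarrow ad^i)\sqcap\mathop{\sqcap}\limits_{i=1}^{m}(bc^i\downarrow bd^i)\sqcap(ac^{m-1}a\downarrow bc^ma)\sqcap(ac^m\downarrow a)\sqcap(bd^{m+1}\downarrow b).$$

The chains are now $p_0,\dots,p_{m-1}$ and $p'_0,\dots,p'_m$. Their ends again have $a$-edges to a common node. In addition, there is a $c$-edge from $p_{m-1}$ to $p_0$ and a $d$-edge from $p'_m$ to $p'_0$.

After $t$ letters from $\{c,d\}$, the two walks are at $p_{t\bmod m}$ and $p'_{t\bmod(m+1)}$. For $0\le t<m(m+1)$, they visit every pair $(p_i,p'_j)$ once, finishing with the pair of ends. There the only common letter is $a$, which makes them coincide. At the $m(m-1)$ pairs that contain neither end, both $c$ and $d$ are available. At each remaining pair exactly one letter is available. Hence $|L_{D'_m}|=2^{m(m-1)}$, while $\|D'_m\|=\Theta(m^2)$. □

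**Corollary 3** *If the lcs of $C$ and $D$ exists, then (1) uses only attributes occurring in $C$ or $D$ and can be computed in time $2^{n^{O(1)}}$. Moreover, its size and the running time are at most $n^{O(1)}\|F\|$ for every lcs $F$.*

**Proof.** Breadth-first search yields $G$ and the words $w_k$ in polynomial time. These use only attributes of $C$ and $D$, and by Lemma 4 so does each $L(k,l)$.

The trimmed automata in the proof of Corollary 1 are deterministic and acyclic. Their words therefore have length at most $n^4$ and can be listed by depth-first search in polynomial time per word. So (1) can be written down in time $n^{O(1)}(1+N)$, where $N$ is the largest cardinality of an $L(k,l)$, or $0$ if $G$ has only one node. At most $n$ letters occur, so $N\le(n+1)^{n^4}$. By Theorem 1, also $N\le\|F\|$. □

Theorem 1, Corollary 1, and Corollary 3 give parts 1, 2, and 3 of the Main Theorem. Corollary 2 and Theorem 2 give part 4.

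## 5. Conclusion

For conjunctions of same-as equalities over total attributes, the finite product misses only one kind of common consequence: two chains leave it at different nodes and then meet along a common tail. Formula (1) adds these equalities, taken at the first meeting. The words involved form polynomially many regular languages with small automata. Whether the lcs exists, how large it must be, and how to compute it can all be read from these languages.
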